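# Anarchic Federated Learning without Smoothness via Delayed Gradient Reweighting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In anarchic federated learning (FL), clients choose when to participate and how much to compute, so their gradients reach the server late. The convergence theorem of Li and Gong for this setting, like its successors, controls the delay through smoothness of the local losses. We remove that assumption. We propose AFL-DGR, in which clients evaluate gradients around a predicted trajectory and the server reweights the delayed gradients to fit the actual one. For Lipschitz nonconvex losses in dimension $d$, with $N$ clients and delay $H$, it finds a $(\delta,\epsilon)$-stationary point in
$$O\Big(\frac{1}{N\delta\epsilon^{3}}+\frac{d^{1/3}(H+\log N)}{\delta\epsilon}\Big)$$
expected rounds. The first term is the optimal sample complexity with a linear speedup. The second improves the factor $d^{1/3}\epsilon^{-5/3}$ obtainable from earlier methods to $d^{1/3}\epsilon^{-1}$. A lower bound for all randomized algorithms matches it up to logarithms over a polynomial range of accuracies. For smooth losses we recover the $O(1/\sqrt{NT})$ rate of Li and Gong, with linear instead of quadratic dependence on the delay.

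## KEYWORDS

federated learning, delayed gradient, nonsmooth nonconvex optimization, lower bounds

## 1 INTRODUCTION

Federated learning trains a shared model on data that stay with the clients. The clients differ in their data, speed and availability, and an exchange with the server can take much longer than a gradient evaluation. A central question is how much delay an algorithm can absorb while still running $N$ times faster with $N$ clients.

Li and Gong [1] studied this question by combining anarchic participation [2] with delayed gradient averaging [3]. They assume $L$-smooth losses, and stochastic gradients with variance at most $\sigma^2$ and second moment at most $G^2$. With a tuned stepsize, their main theorem bounds the mean squared gradient norm of their algorithm, AFL-DGA, by
$$O\Big(\frac{L\Delta+\sigma^2+G^2}{\sqrt{NT}}+\frac{N(K_m+D_m)^2G^2}{T}+\frac{Nt_d(\sigma^2+G^2)}{T}\Big).\tag{1}$$
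Here $T$ is the number of rounds and $\Delta$ is the initial gap. The quantities $K_m$, $D_m$ and $t_d$ bound the local iteration numbers, global gradient delays and participation gaps.

Smoothness is what makes a delayed gradient useful in such an analysis, because it keeps an old gradient close to the current one. It fails for networks with ReLU activations or max-pooling, where an arbitrarily small move can change the gradient by order $G$. One can smooth the loss artificially, but the resulting smoothness constant is large, and it multiplies the delay.

This paper develops Anarchic Federated Learning with Delayed Gradient Reweighting (AFL-DGR), which does not need old and current gradients to be close. Our contributions are as follows.

- We design an algorithm in which delayed gradients become exactly unbiased for a smoothed loss along the actual trajectory. A damping rule makes each failed prediction of the trajectory pay for itself in objective value.
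- We prove convergence with a linear speedup and without smoothness (Theorem 1). To our knowledge, the number of sequential exchanges improves on all earlier bounds, including those for exact gradients and identical clients.
- We prove that the delay term is optimal up to logarithms in an explicit parameter range (Theorem 2).

Section 2 discusses earlier work, Section 3 presents the algorithm, and Section 4 states the results. Section 5 concludes, and the appendices contain the proofs.

## 2 RELATED WORK

**Federated Learning with Arbitrary Participation and Delays.** MIFA [4], DuDe-ASGD [5] and FedSUM [6] reuse each client's latest gradient, and the last two need no bound on gradients or heterogeneity. Malenia SGD [7] and Ringleader ASGD [8] attain optimal time complexity for smooth objectives. Their statistical term depends on the harmonic mean of the client speeds. All of these analyses require smoothness.

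**Nonsmooth Nonconvex Optimization.** Zhang et al. [10] gave finite-time guarantees for the stationarity notion of Goldstein [9]. The online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [11] uses $O(\Delta G^2/(\delta\epsilon^3))$ stochastic gradients, which they show is optimal in high dimension. It is the closest earlier method, and we use its random point on each step and its regret argument. Its queries are sequential, and its decentralized version [12] also takes $O(\delta^{-1}\epsilon^{-3})$ rounds. Davis et al. [13] give a cutting-plane method for low dimension. Lin, Zheng and Jordan [15] relate randomized smoothing [14] to Goldstein stationarity.

**Parallel Convex Optimization.** Reweighting Gaussian samples to estimate smoothed gradients at nearby points is due to Bubeck et al. [16] and to the ReSQue estimator of Carmon et al. [17]. Our estimator is a truncated form of theirs. Those works combine it with convex acceleration, where balls of radius $r$ cover a distance $R$ in about $(R/r)^{2/3}$ calls [18]. We obtain the same exponent without convexity. Predicting the model from its momentum appears in asynchronous training [19]. Our lower bound builds on Nemirovski's function [20], the chains of Carmon et al. [21], and the odd–even split of Arjevani and Shamir [22].

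## 3 ANARCHIC FEDERATED LEARNING WITH DELAYED GRADIENT REWEIGHTING

### 3.1 System Setting and Problem Formulation

A server and $N$ clients minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. They start from $w^0$ with $f(w^0)-\inf f\le\Delta$, where $\Delta>0$. In round $t$, client $i$ is willing to evaluate $K_i^t\ge0$ stochastic gradients $g_i(x,\xi)$. The server controls neither these numbers nor the message delays.

Let $K_i>0$ be a known lower bound on client $i$'s average rate (Assumption 3). Write $K_{\rm av}$, $\bar K$ and $K_{\min}$ for the arithmetic mean, harmonic mean and minimum of the $K_i$. If a common lower bound is used for all clients, the algorithm does not need its value.

With $\partial f$ the Clarke subdifferential, define
$$\partial_\delta f(w)=\operatorname{conv}\bigcup_{\|x-w\|\le\delta}\partial f(x),\qquad \|\nabla f(w)\|_\delta=\operatorname{dist}\big(0,\partial_\delta f(w)\big).$$
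A point is $(\delta,\epsilon)$-stationary if $\|\nabla f(w)\|_\delta\le\epsilon$. When $f$ is $L$-smooth,
$$\|\nabla f(w)\|\le\|\nabla f(w)\|_\delta+L\delta.\tag{2}$$

### 3.2 Algorithm Design of AFL-DGR

Fix $\delta>0$ and $0<\epsilon\le G$. The algorithm has two options.

- **Option I (no smoothness).** Set $\rho=\delta/\sqrt{8d}$, $k_0=\lceil d^{1/3}\rceil$ and $\Delta'=\Delta+G\delta$. Let $\varphi$ be the density of $\mathcal N(0,\rho^2I)$, and let $\psi$ be this density conditioned on $\|x\|\le\delta/2$. The weight is $W(x;y,z)=\psi(x-z)/\varphi(x-y)$.
- **Option II ($f$ is $L$-smooth and each $f_i$ is differentiable).** Set $\rho=0$, $k_0=\lceil(18L\delta/\epsilon)^{2/3}\rceil$, $\Delta'=\Delta$ and $W\equiv1$.

The remaining parameters are
$$p_i=\frac{K_i}{NK_{\rm av}},\quad \Lambda=4G\sqrt{\frac{K_{\rm av}}{\bar K}},\quad n_0=\Big\lceil\frac{36\Lambda^2}{\epsilon^2}\Big\rceil,\quad k=\min\{k_0,n_0\},\quad m=\Big\lceil\frac{n_0}{k}\Big\rceil,$$
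$$n=km,\quad \alpha=\frac{\Lambda}{\sqrt n},\quad V=\frac{\delta}{6n},\quad \eta=\frac{V}{\Lambda\sqrt n},\quad Q=\Big\lceil\frac{3\Delta'}{\delta\alpha}\Big\rceil.$$
Since $n_0\le n\le2n_0\le74\Lambda^2/\epsilon^2$, we have $\epsilon/9\le\alpha\le\epsilon/6$.

**Algorithm 1 (AFL-DGR).** Start from $w=w^0$ and run *epochs*. Each epoch resets the momentum to $u=0$ and takes exactly $n$ steps. The steps are grouped into *blocks*, and each block uses one exchange with the clients.

1. **Prediction.** The server draws $m$ independent slots $(s_j,Z_j,I_j)$. The components are independent, with $s_j$ uniform on $[0,1]$, $Z_j\sim\mathcal N(0,I)$ and $\Pr(I_j=i)=p_i$. It sets
$$y_j=w+(j-1+s_j)u,\qquad x_j=y_j+\rho Z_j.$$
With shared randomness, it only needs to broadcast $w$ and $u$.
2. **Local computation.** Whenever it is available, client $I_j$ evaluates $g_{I_j}(x_j,\xi_j)$ on a fresh sample and uploads it.
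3. **Reweighting.** When the reports have arrived, the server sets $S=0$. For $j=1,2,\dots$ it takes the step
$$v=u-2\eta S,\qquad z=w+s_jv,\qquad \hat g=\frac{W(x_j;y_j,z)}{Np_{I_j}}\,g_{I_j}(x_j,\xi_j),$$
$$w\leftarrow w+v,\qquad S\leftarrow S+\hat g.$$
The block ends as soon as $j=m$, or the epoch has $n$ steps, or $\|S\|>\Lambda\sqrt m$. In the last case we call it *interrupted*. Unused slots are discarded.
4. **Momentum update.** The server replaces $u$ by the projection of $u-\eta S$ onto the ball of radius $V$ about $0$.

An epoch is *accepted* if the average $\bar g$ of its $n$ vectors $\hat g$ satisfies $\|\bar g\|\le4\alpha$. The algorithm stops after $Q$ accepted epochs. It returns the starting point $\hat w$ of one of them, chosen uniformly.

### 3.3 Rationale of AFL-DGR

Reweighting keeps the second moment bounded only while the actual point $z$ is within about $\delta/\sqrt d$ of the predicted point $y_j$. An epoch travels a distance of order $\delta$, so sampling around the current model would need $\sqrt d$ exchanges per epoch.

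Prediction reduces this number. Over a $1/k$ fraction of an epoch, gradient noise changes the velocity by only about $V/\sqrt k$. The prediction error is then of order $\delta k^{-3/2}$, so $k=d^{1/3}$ suffices.

Large gradients can bend the trajectory faster, and the block must then be interrupted. The algorithm applies $S$ with coefficient $2\eta$ inside a block but keeps only $\eta S$ in the momentum. This mismatch adds a term $-\frac\eta2\|S\|^2$ to the descent inequality, which bounds the number of interruptions.

## 4 CONVERGENCE ANALYSIS OF AFL-DGR

**Assumption 1 (Unbiased Local Gradients).** Each $f_i$ is $G$-Lipschitz, and $\mathbb E_\xi\, g_i(x,\xi)=\nabla f_i(x)$ wherever $f_i$ is differentiable. Samples are independent.

**Assumption 2 (Bounded Gradients).** $\mathbb E_\xi\|g_i(x,\xi)\|^2\le G^2$ for all $i$ and $x$.

**Assumption 3 (Bounded Delay).** Every message arrives within $H$ rounds, including any wait for the client to connect. In any $H$ consecutive rounds, $\sum_tK_i^t\ge K_iH$.

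The assumptions of [1] imply Assumptions 1 and 2. Algorithm 1 of [1] runs local iterations in every round, which gives Assumption 3 with $K_i=1$ and $H=O(t_d+D_m)$. We write $\tilde H=H+(\ln N)/K_{\min}$.

### 4.1 Main Results

**Theorem 1.** *Under Assumptions 1–3, AFL-DGR returns $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|_\delta^2\le\epsilon^2$. Its number of rounds $T$ satisfies*
$$\mathbb E\,T=O\left(\Big(1+\frac{\Delta'}{\delta\epsilon}\Big)\Big(\frac{G^2}{N\bar K\epsilon^2}+k\tilde H\Big)\right)$$
*with a universal constant. In particular, with no smoothness assumption, Option I gives*
$$\mathbb E\,T=O\left(\frac{(\Delta+G\delta)G^2}{N\bar K\delta\epsilon^3}+\frac{(\Delta+G\delta)\tilde H}{\delta\epsilon}\min\Big\{d^{1/3},\frac{G^2}{\epsilon^2}\Big\}\right).\tag{3}$$

**Remark.** The first term of (3) depends on neither the delay nor the dimension. For fixed $\Delta,G,\delta$, the accuracy after $T$ expected rounds is
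$$O\big((N\bar KT)^{-1/3}+d^{1/3}\tilde H/T\big).$$
The linear speedup therefore survives delays up to order $T^{2/3}/(dN\bar K)^{1/3}$.

**Remark.** The schedule affects the running time but not the iterates. The theorem thus allows participation and delays to depend on the data and the samples.

For smooth losses, use Option II with $\delta=\epsilon/L$. Then $k\le7$, and (2) gives the following.

**Corollary 1.** *If each $f_i$ is also $L$-smooth and $\epsilon\le\min\{G,\sqrt{L\Delta}\}$, then $\mathbb E\|\nabla f(\hat w)\|^2\le4\epsilon^2$ and*
$$\mathbb E\,T=O\Big(\frac{L\Delta G^2}{N\bar K\epsilon^4}+\frac{L\Delta\tilde H}{\epsilon^2}\Big).$$

This corresponds to the rate $O\big(\sqrt{L\Delta G^2/(N\bar KT)}+L\Delta\tilde H/T\big)$.

For the lower bound, divide time into periods of $H$ rounds. Each client makes $J$ possibly adaptive queries in the first round of each period. Messages of any size are delivered at the ends of periods. This schedule satisfies Assumption 3 with $K_i=J/H$. Put $d'=d/\ln(2NJd)$.

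**Theorem 2.** *There is a universal $c>0$ such that the following holds whenever $\Delta\ge G\delta$, $\epsilon\le cG$ and $d'\ge1/c$. Suppose that either*

*(a) $J=1$ and $T\le cH\min\{(G/\epsilon)^2,\ (d')^{1/3}G/\epsilon,\ d'\}$, or*

*(b) $J$ is arbitrary, $N$ is even, and $T\le cH\min\{(G/\epsilon)^{3/2},\ d'\}$.*

*Then for every randomized algorithm running for $T$ rounds, there are $G$-Lipschitz losses with $f(w^0)-\inf f\le\Delta$ on which its output satisfies $\|\nabla f(\hat w)\|_\delta>\epsilon$ with probability at least $15/16$. This holds even if queries return exact values and subdifferentials.*

**Remark.** By Markov's inequality, stopping AFL-DGR at four times the bound (3) gives a $(\delta,2\epsilon)$-stationary point with probability at least $1/2$. So Theorem 2 applies to guarantees of the kind in Theorem 1.

Let $\Delta=\Theta(G\delta)$. By (a), the delay term of (3) is optimal up to logarithms throughout $d^{-2/3}\lesssim\epsilon/G\lesssim d^{-1/3}$. By (b), at $\epsilon/G\asymp d^{-2/3}$ it remains so with polynomially many adaptive local iterations per period.

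### 4.2 Discussions

**Comparison with AFL-DGA.** Theorem 1 removes the smoothness assumption of [1]. When smoothness holds, Corollary 1 replaces the dependence $N((K_m+D_m)^2+t_d)/T$ in (1) by $(t_d+D_m+\ln N)/T$. Linear dependence on delay is already known for smooth losses, even with $\sigma$ in place of $G$ [7, 8]. The corollary only shows that dropping smoothness does not sacrifice the original rate.

AFL-DGR is a different algorithm from AFL-DGA. It waits for a block's reports, and its running time is bounded in expectation. It also uploads gradients separately, which for $K_i=1$ requires one vector per client per round.

**Comparison with Nonsmooth Methods.** Table 1 lists the sequential exchanges and gradient evaluations of each method. The first row is from [11], and the next three are our translations of the cited results. Smoothing gives $L=O(\sqrt dG/\delta)$. The third row substitutes this into the $O(\Delta L^{2/3}\delta^{-1/3}\epsilon^{-5/3})$ bound of [11]. The fourth runs the inner sampling of [13] in parallel.

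*Table 1: Costs in units of $\Delta/(\delta\epsilon)$, for $\Delta\ge G\delta$ and equal client rates.*

| Method | Exchanges | Gradient evaluations |
|---|---|---|
| Online-to-nonconvex conversion [11] | $(G/\epsilon)^2$ | $(G/\epsilon)^2$ |
| Smoothing with [7] or [8] | $\sqrt d\,G/\epsilon$ | $\sqrt d\,(G/\epsilon)^3$ |
| Smoothing with optimistic conversion [11] | $d^{1/3}(G/\epsilon)^{2/3}$ | analyzed for an exact oracle |
| Cutting planes [13] | $\tilde O(d)$ | analyzed for an exact oracle |
| **AFL-DGR** | $\min\{d^{1/3},(G/\epsilon)^2\}$ | $(G/\epsilon)^2$ |

AFL-DGR is never worse in order. It needs fewer exchanges than all four methods once $G/\epsilon\gg d^{1/6}$. At $\epsilon=Gd^{-2/3}$, for example, the best earlier entry is $d^{7/9}$ and ours is $d^{1/3}$.

## 5 CONCLUSION AND FUTURE WORK

Anarchic FL retains a linear speedup under long delays without smoothness, and the delay term of AFL-DGR is nearly optimal over a polynomial range of accuracies. Our lower bound does not match outside that range, or when $\Delta\gg G\delta$. It also remains open whether one averaged upload per client per block suffices.

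## A LEMMAS AND PROOFS

Let $F=f*\psi$ in Option I and $F=f$ in Option II. Index the executed steps by $\tau$. Let $\mathcal F_\tau$ be generated by the slots and samples used before step $\tau$, and let $\mathcal G_\tau$ also include the variable $s_\tau$ of that step.

The server's state and its choice of the next slot are $\mathcal F_\tau$-measurable. That slot has not been used, so its contents are independent of $\mathcal F_\tau$. Hence $v_\tau$ is $\mathcal F_\tau$-measurable, while $y_\tau$ and $z_\tau$ are $\mathcal G_\tau$-measurable.

**Lemma 1.**

*(a) $F$ is continuously differentiable, $F(w^0)-\inf F\le\Delta'$, and $\nabla F(z)\in\partial_{\delta/2}f(z)$ for all $z$.*

*(b) $\|v_\tau\|\le3V$, and $z_\tau$ is within $\delta/2$ of the starting point of its epoch.*

*(c) $\|\mathbb E[\hat g_\tau\mid\mathcal G_\tau]-\nabla F(z_\tau)\|\le\alpha/6$ and $\mathbb E[\|\hat g_\tau\|^2\mid\mathcal G_\tau]\le\Lambda^2$.*

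*Proof.* (a) Only Option I needs an argument. The gradient of $f$ exists almost everywhere and is bounded, so $\nabla F=(\nabla f)*\psi$ is continuous. This is an average of gradients within distance $\delta/2$, so it lies in the compact convex set $\partial_{\delta/2}f(z)$. Also $F(w^0)\le f(w^0)+G\delta/2$ and $\inf F\ge\inf f$.

(b) Before each step $\|S\|\le\Lambda\sqrt m$, so
$$\|v-u\|\le2\eta\Lambda\sqrt m=2V/\sqrt k.\tag{4}$$
Thus $\|v\|\le3V$, and an epoch travels at most $3Vn=\delta/2$.

(c) At step $j$ of a block,
$$z-y_j=\sum_{l<j}(v_l-u)+s_j(v_j-u),$$
and $v_1=u$. If $k=n_0$, then $m=1$ and $z=y_j$. Otherwise $k=k_0$, and (4) gives
$$\|z-y_j\|\le\frac{2mV}{\sqrt k}=\frac{\delta}{3k_0^{3/2}}.\tag{5}$$
The outer inequality in (5) therefore holds in both cases. We also use $\sum_i1/(N^2p_i)=K_{\rm av}/\bar K$.

In Option I, the query point has conditional density $\varphi(\cdot-y_\tau)$. Hence
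$$\mathbb E[\hat g_\tau\mid\mathcal G_\tau]=\int\psi(x-z_\tau)\nabla f(x)\,dx=\nabla F(z_\tau).$$
Markov's inequality gives $\Pr(\|Z\|^2\le2d)\ge1/2$, so $\psi\le2\varphi$. By (5), $\|z_\tau-y_\tau\|\le\delta/(3\sqrt d)\le\rho$. Therefore
$$\mathbb E[W^2\mid\mathcal G_\tau]\le4\int\frac{\varphi(x-z_\tau)^2}{\varphi(x-y_\tau)}\,dx=4\exp\Big(\frac{\|z_\tau-y_\tau\|^2}{\rho^2}\Big)\le16.$$
The second moment of $\hat g_\tau$ is thus at most $16G^2K_{\rm av}/\bar K=\Lambda^2$.

In Option II, the second moment is at most $G^2K_{\rm av}/\bar K$, and the conditional mean is $\nabla f(y_\tau)$. By (5), the bias is at most $L\delta/(3k_0^{3/2})\le\epsilon/54\le\alpha/6$. ∎

**Lemma 2.** *Suppose an epoch starts at $w$, ends at $w^+$ and has $X$ interrupted blocks. Conditionally on the earlier epochs,*
$$\mathbb E\big[F(w^+)-F(w)\big]\le\frac\delta6\,\mathbb E\Big[2\alpha-\|\bar g\|-\frac{\alpha X}{2k}\Big].$$

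*Proof.* Consider a block with momentum $u$, partial sums $S_j$, final sum $S$ and updated momentum $u^+$. Since $2\sum_j\langle\hat g_j,S_{j-1}\rangle=\|S\|^2-\sum_j\|\hat g_j\|^2$,
$$\sum_j\langle\hat g_j,v_j\rangle=\langle S,u\rangle-\eta\|S\|^2+\eta\sum_j\|\hat g_j\|^2.$$
Projection is nonexpansive, so for any $u^*$ with $\|u^*\|\le V$,
$$\langle S,u\rangle\le\langle S,u^*\rangle+\frac{\|u-u^*\|^2-\|u^+-u^*\|^2}{2\eta}+\frac\eta2\|S\|^2.$$
Sum over the blocks of the epoch, which starts with $u=0$. Choose $u^*=-V\bar g/\|\bar g\|$, or $u^*=0$ if $\bar g=0$. Each interrupted block has $\|S\|^2>\Lambda^2m$, so on every sample path
$$\sum_\tau\langle\hat g_\tau,v_\tau\rangle\le-nV\|\bar g\|+\frac{V^2}{2\eta}+\eta\sum_\tau\|\hat g_\tau\|^2-\frac\eta2\Lambda^2mX.\tag{6}$$

Because $s_\tau$ is uniform, step $\tau$ changes $F$ by exactly $\mathbb E[\langle\nabla F(z_\tau),v_\tau\rangle\mid\mathcal F_\tau]$. By Lemma 1(b) and (c), this is at most $\mathbb E[\langle\hat g_\tau,v_\tau\rangle\mid\mathcal F_\tau]+V\alpha/2$.

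Now sum over the $n$ steps and take expectations in (6). The claim follows from $\mathbb E\|\hat g_\tau\|^2\le\Lambda^2$ and the identities
$$\frac{V^2}{2\eta}=\frac{nV\alpha}2,\qquad \eta n\Lambda^2=nV\alpha,\qquad \frac\eta2\Lambda^2m=\frac{nV\alpha}{2k},\qquad nV=\frac\delta6.\qquad∎$$

## B PROOF OF THEOREM 1

**Numbers of epochs and blocks.** First truncate the run after a fixed number of epochs. Let $Y$ count the rejected epochs and $X$ all interrupted blocks. Whether an epoch is run is determined by the earlier ones, so Lemma 2 can be summed over epochs.

There are at most $Q+Y$ epochs, and each rejected one has $\|\bar g\|>4\alpha$. Hence
$$-\Delta'\le\frac{\delta\alpha}{6}\,\mathbb E\Big[2(Q+Y)-4Y-\frac X{2k}\Big].$$
By the choice of $Q$,
$$2\,\mathbb EY+\frac{\mathbb EX}{2k}\le4Q.\tag{7}$$
Monotone convergence removes the truncation. The expected number of epochs is at most $3Q$, so the algorithm stops almost surely.

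An uninterrupted block either has $m$ steps or ends its epoch. Each epoch therefore has at most $k$ such blocks. By (7), the total number $B$ of blocks satisfies
$$\mathbb EB\le kQ+k\,\mathbb EY+\mathbb EX\le9kQ.\tag{8}$$

**Accuracy.** For an epoch starting at $w$, put
$$\zeta=\frac1n\sum_\tau\big(\hat g_\tau-\mathbb E[\hat g_\tau\mid\mathcal G_\tau]\big).$$
The summands are martingale differences. Given the earlier epochs, $\mathbb E\|\zeta\|^2\le\Lambda^2/n=\alpha^2$. The expected sum of $\|\zeta\|^2$ over all epochs is then at most $3Q\alpha^2$. The returned epoch is uniform among $Q$ of them, so it satisfies $\mathbb E\|\zeta\|^2\le3\alpha^2$.

By Lemma 1(a) and (b), $\frac1n\sum_\tau\nabla F(z_\tau)\in\partial_\delta f(w)$. For an accepted epoch, Lemma 1(c) therefore gives
$$\|\nabla f(w)\|_\delta\le4\alpha+\alpha/6+\|\zeta\|.$$
By Minkowski's inequality,
$$\big(\mathbb E\|\nabla f(\hat w)\|_\delta^2\big)^{1/2}\le\big(4+\tfrac16+\sqrt3\big)\alpha\le6\alpha\le\epsilon.$$

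**Running time.** Suppose client $i$ receives $b_i$ slots of a block. By Assumption 3, the block lasts at most
$$2H+\max_iH\Big\lceil\frac{b_i}{K_iH}\Big\rceil\le3H+\max_i\frac{b_i}{K_i}$$
rounds. Here $b_i\sim\mathrm{Bin}(m,p_i)$. Since $\exp(x)-1\le2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac{K_{\min}b_i}{K_i}\Big)\le\exp\Big(\frac{2mp_iK_{\min}}{K_i}\Big)=\exp\Big(\frac{2mK_{\min}}{NK_{\rm av}}\Big).$$
Summing over $i$ and applying Jensen's inequality,
$$\mathbb E\max_i\frac{b_i}{K_i}\le\frac{\ln N}{K_{\min}}+\frac{2m}{NK_{\rm av}}.$$
The slots of a block are independent of the event that the block is started. With (8), this gives
$$\mathbb E\,T\le9Q\Big(\frac{2n}{NK_{\rm av}}+3k\tilde H\Big).$$
Finally, $Q\le1+27\Delta'/(\delta\epsilon)$ and $n/K_{\rm av}\le1184\,G^2/(\bar K\epsilon^2)$. This proves the general bound.

For (3), note that $\Delta'\ge\delta\epsilon$ in Option I and $k\le\lceil d^{1/3}\rceil$. With equal rates we also have $k\le n_0=O(G^2/\epsilon^2)$, which completes the proof in that case.

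With unequal rates, the bound with $d^{1/3}$ is already proved. If $G^2/\epsilon^2<d^{1/3}$, run Option I with all $K_i$ replaced by $K_{\min}$. This leaves $\tilde H$ unchanged and gives $k=O(G^2/\epsilon^2)$ and $m=O(1)$. Since the $K_i^t$ are integers and $K_i>0$, every client evaluates at least one gradient in any $H$ consecutive rounds. Each block then lasts $O(H)$ rounds, and (8) gives (3). ∎

## C PROOF OF THEOREM 2

Translate so that $w^0=0$.

### C.1 Construction

Set $\theta^2=8/d'$ and
$$P=\min\Big\{\Big\lfloor\frac{G}{213\epsilon}\Big\rfloor,\Big\lfloor\frac{(d')^{2/3}}8\Big\rfloor\Big\}.$$
Let $\ell$ be the largest even integer not exceeding $\min\{P,(d')^{1/3}/5\}$ in case (a), or $\min\{\sqrt P,(d')^{1/3}/5\}$ in case (b). Put $M=\ell P$. For $c$ small enough,
$$\ell\ge2,\qquad 3\ell^{3/2}\theta\le1,\qquad M\theta^2\le\tfrac14,\qquad M\le d/2,\qquad T\le H(M/2-1).$$

Draw a uniformly random orthonormal system $e_1,\dots,e_M$ in $\mathbb R^d$. Write $x_j=\langle e_j,x\rangle$, and let $x_\perp$ be the component of $x$ orthogonal to all the $e_j$. For $r\ge0$ define
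$$\Phi(x,r)=\max\Big\{1,\Big(\|x_\perp\|^2+\sum_{j\le M}\min\{x_j^2,\theta^2r^2\}\Big)^{1/2}\Big\}.$$
This function is $1$-Lipschitz in $x$ and $\frac12$-Lipschitz in $r$. It therefore has a unique fixed point $r=r(x)\ge1$, which is $2$-Lipschitz in $x$. Since $r-\Phi(x,r)$ is strictly increasing in $r$,
$$\Phi(x,r')\le r'\quad\Longrightarrow\quad r(x)\le r'.\tag{9}$$

Split the coordinates into $P$ consecutive groups of size $\ell$. For $q\le P$ and $i\le\ell$, with $R_0=0$, define
$$a_{q,i}=\Big(2-\frac i\ell\Big)r-\sqrt\ell\,x_{(q-1)\ell+i},\qquad R_q=\Big(\frac1\ell\sum_{i}(a_{q,i})_+^2\Big)^{1/2},$$
$$\mu_{q,0}=\min\big\{3r,\ 12(R_{q-1}-\tfrac14)_+\big\},\qquad \mu_{q,i}=\max\{\mu_{q,i-1},a_{q,i}\}.$$
The hard function is $h=\sum_q\mu_{q,\ell}$. It satisfies $h\ge0$ and $h(0)\le3P$. It is the average of $h^0$ and $h^1$, where
$$h^\pi=\sum_q\Big(\mu_{q,0}+2\sum_{1\le i\le\ell,\ i\equiv\pi\ (\mathrm{mod}\ 2)}(\mu_{q,i}-\mu_{q,i-1})\Big).$$
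In case (a) every client holds $h$. In case (b) half of the clients hold each $h^\pi$.

**Lipschitz constants.** Consider two points at distance $s$. Let $s_q$ be the distance between their coordinates in group $q$, with $s_0=0$. Then $\sum_qs_q\le\sqrt P\,s$. The value of $r$ changes by at most $2s$. Hence $R_q$ changes by at most $4s+s_q\le5s$, and $\mu_{q,0}$ by at most $48s+12s_{q-1}$.

The term $\mu_{q,\ell}$ changes by at most $48s+12s_{q-1}+\sqrt\ell\,s_q$. So $h$ is $61P$-Lipschitz, because $\ell\le P$.

The $q$-th summand of $h^\pi$ is piecewise linear in $(\mu_{q,0},a_{q,1},\dots,a_{q,\ell})$. Away from ties, its derivative in $\mu_{q,0}$ is $\pm1$. Its derivative in $a_{q,i}$ vanishes unless $i$ sets a new running maximum. In that case it equals
$$2\big(\mathbf 1[i\equiv\pi]-\mathbf 1[\text{the next such index exists and is}\equiv\pi]\big).$$
The nonzero derivatives are thus $\pm2$ with alternating signs. The coefficients $2-i/\ell$ decrease and lie in $[1,2]$, so the sum of their products with these derivatives is at most $4$ in absolute value. The summand therefore changes by at most $56s+12s_{q-1}+2\ell s_q$. In case (b), $\ell\le\sqrt P$, so $h^\pi$ is $70P$-Lipschitz.

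### C.2 Absence of Stationary Points

**Lemma 3.** *If $R_P(x^0)>1/8$, then $\|\nabla h(x^0)\|_{1/50}\ge1/\sqrt2$.*

*Proof.* Let $q$ be the first index with $R_q(x^0)>1/8$, and let $U$ be the open ball of radius $1/40$ about $x^0$. On $U$ we have $R_{q-1}<1/4$ and $R_q>0$. Hence $\mu_{q,0}=0$ and $\mu_{q,\ell}=\max_ia_{q,i}$ there.

Put $b=\ell^{-1/2}\sum_ie_{(q-1)\ell+i}$ and $\beta=\|x^0_\perp\|$. We choose a direction $\nu$ along which $r$ does not increase.

If $\beta\le1/2$, then $\Phi(x,1)=1$ on $U$, so $r\equiv1$ there. Take $\nu=b$.

If $\beta>1/2$, take $\nu=b-x^0_\perp/\beta$. For $x\in U$ we have $\|x_\perp\|\le1.05\beta$ and $\langle x_\perp,x^0_\perp/\beta\rangle\ge0.95\beta$. Thus $\Phi(x,2\beta)\le2\beta$, and $r(x)\le2\beta$ by (9). Freeze $r=r(x)$. The one-sided derivative along $\nu$ of the expression under the square root in $\Phi$ is at most
$$-1.9\beta+2\theta r\sqrt\ell\le-1.9\beta+\tfrac23\beta<0.$$
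By (9), $r(x+s\nu)\le r(x)$ for all small $s>0$.

In both cases, a small move by $s\nu$ does not increase $r$ and does not decrease any $x_j$. It lowers every $a_{q,i}$ in group $q$ by at least $s$. Every summand of $h$ is nondecreasing in $r$ and nonincreasing in the $x_j$. So $\langle\nabla h(x),\nu\rangle\le-1$ at every point of $U$ where $h$ is differentiable. This inequality passes to limits and convex combinations, and $\|\nu\|\le\sqrt2$. ∎

### C.3 Information Revealed by a Query

Let $\Pi_j$ be the projection onto the orthogonal complement of $e_1,\dots,e_j$. Call $x$ *$j$-blind* if
$$|x_l|<\theta\max\{1,\|\Pi_jx\|\}\quad\text{for all }l>j.$$
The $j$-blind points form an open set.

**Lemma 4.** *Let $j=(q-1)\ell+i$ with $1\le q\le P$ and $0\le i\le\ell/2$. On the $j$-blind set:*

*(i) $R_P>1/2$;*

*(ii) $h$ agrees with a Lipschitz function determined by $e_1,\dots,e_{j+1}$;*

*(iii) if $j\equiv\pi\pmod 2$, then $h^\pi$ agrees with a Lipschitz function determined by $e_1,\dots,e_j$.*

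*Proof.* Let $r_j(x)$ be the fixed point defined like $r(x)$, but using only $e_1,\dots,e_j$ and with $\Pi_jx$ in place of $x_\perp$. Then $r_j\ge\max\{1,\|\Pi_jx\|\}$. At a $j$-blind point, $|x_l|<\theta r_j$ for all $l>j$. Hence $\Phi(x,r_j)=r_j$, and so $r=r_j$.

For $l>j$ we now have $\sqrt\ell\,|x_l|<r/(3\ell)$. The corresponding values of $a$ lie in $(5r/6,3r)$ and decrease strictly within each group.

In every group $q'\ge q$, at least half of the coordinates have index above $j$. Therefore
$$R_{q'}\ge\frac{5r}{6\sqrt2}>\frac r2,$$
which proves (i). Since $r\ge1$, it also gives $\mu_{q',0}=\dots=\mu_{q',\ell}=3r$ for every $q'>q$.

In group $q$, the increments $\mu_{q,l}-\mu_{q,l-1}$ vanish for $l\ge i+2$. All remaining terms are determined by $r_j$ and $x_1,\dots,x_j$, except for increment $i+1$ of group $q$, which also involves $x_{j+1}$. This proves (ii). As $\ell$ is even, that increment does not occur in $h^\pi$ when $j\equiv\pi$, which proves (iii). ∎

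### C.4 Completion of the Proof

List the $M/2$ integers $(q-1)\ell+i$ with $1\le q\le P$ and $0\le i<\ell/2$ as $j_0<j_1<\cdots$. Allow all parties to share everything at the end of each period.

Consider a simulated run in which the queries of period $s=0,1,\dots$ are answered with the functions from Lemma 4.

- In case (a), use (ii) with $j=j_s$.
- In case (b), answer a client holding $h^\pi$ using (iii), with the index $j\in\{j_s,j_s+1\}$ that satisfies $j\equiv\pi$.

By induction, all information available before period $s$ is determined by the algorithm's random seed and $e_1,\dots,e_{j_s}$. Each query is therefore determined by the seed and $e_1,\dots,e_j$, for the index $j$ used to answer it. In case (a) this holds because a client makes one query per period. In case (b) it holds because the client's answers within the period depend only on those vectors.

At most $M/2-1$ periods take place. We treat the output as one more query, with index $j=j_{M/2-1}$.

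We use the spherical cap bound [23]: a uniform unit vector in $\mathbb R^D$ has inner product at least $\theta$ with a fixed unit vector with probability at most $\exp(-D\theta^2/2)$. Given $e_1,\dots,e_j$, each later $e_l$ is uniform on the unit sphere of a space of dimension at least $d/2$. By a union bound, the probability that some simulated query fails to be blind for its index is at most
$$\frac{NJM}{2}\cdot M\cdot2\exp(-d\theta^2/4)\le\frac{NJd^2}{4(2NJd)^2}\le\frac1{16}.$$

Outside this event, the simulated and true functions agree near every query, so the two runs coincide. Lemmas 4(i) and 3 then show that the output $\hat x$ satisfies $\|\nabla h(\hat x)\|_{1/50}\ge1/\sqrt2$. By averaging, some fixed orthonormal system has this property with probability at least $15/16$ over the seed.

Finally, rescale by setting
$$f(w)=\frac{G\delta}{3P}\,h\Big(\frac{w}{50\delta}\Big),$$
and rescale the local losses in the same way. They are $G$-Lipschitz, because $70/150<1$. The initial gap is at most $G\delta\le\Delta$. With probability at least $15/16$,
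$$\|\nabla f(\hat w)\|_\delta\ge\frac{G}{150\sqrt2\,P}>\frac{G}{213P}\ge\epsilon.\qquad∎$$
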